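# Lower Bounds on Freezing in the Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study freezing in the two-strategy Minority Game with $N$ agents and $P\simeq\alpha N$ histories. For any payoff function, with real or random histories, a strategy that an agent keeps playing outscores her other one with probability at least $\frac12\operatorname{erfc}\sqrt{\alpha/2}-o(1)$, provided the number of histories with non-zero net payoff diverges. Against coin-tossing opponents her freezing probability tends to $\operatorname{erfc}\sqrt{C\alpha}$. Here $C=1/2$ for the linear payoff with random histories, while the original sign payoff gives $C=3/(2\pi)$ with random histories and $C=1/\pi$ with real ones. In the fully interacting game with sign payoff and random histories, $3/(2\pi)$ is the exact large-$\alpha$ decay rate of the probability that an agent with initial score $\sqrt P$ never switches during a long but finite run.

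---

Competition among adaptive agents can end with some of them no longer adapting. This effect, called freezing, is a signature of the phase transition in the Minority Game (MG) [1,2]. The fraction $\phi$ of frozen agents is one of the quantities by which theories of the game are tested.

In the MG, $N$ agents repeatedly pick one of two sides and the smaller side wins. Each agent owns two random strategies, which prescribe a side for each of $P$ histories, and she plays the one with the better score. She is frozen if one strategy stays ahead although she keeps using it. This is rare when $\alpha=P/N$ is large, because her own action works against the strategy in use.

Challet and Marsili [2] estimated how rare. They treated the histories as random, linearized the payoff and let the other agents toss coins. The result, their Eq. (9), is the Gaussian tail probability
$$\phi\simeq\operatorname{erfc}\sqrt{\alpha/2},\tag{1}$$
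which decays with rate $1/2$ in $\alpha$. Their simulations gave the rate $0.37\pm0.02$ instead, and indicated that $\phi$ jumps at the transition. For the linear payoff and random histories, replica [3] and generating functional [4] calculations later gave $\phi=\operatorname{erfc}\sqrt{\alpha/(2+2Q)}$, where $Q$ is the mean squared magnetization. The rate is again $1/2$. For real histories, ref. [5] observed that $\phi$ is larger and gave an approximate theory (see also [6]). These calculations are not rigorous, and we know of no determination of the rate for the sign payoff of the original game.

In this Letter we show that Eq. (1) is a floor. If an agent commits to one strategy, it outscores the other with asymptotic probability at least half of (1), whatever the payoff function, as long as many histories carry a net payoff (Theorem 1). If the stationary state is unique, as is usually assumed, this bounds $\phi$ in the asymmetric phase. We then show, in two settings, that the sign payoff stays exponentially above the floor. Against coin-tossing opponents we compute the freezing probability for every $\alpha$, and real histories give the rate $1/\pi$ (Theorem 2). With all agents adaptive and random histories, we obtain the rate $3/(2\pi)$ for an agent with an initial preference, over runs up to doubly exponential in $\alpha$ (Theorem 3).

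We use the notation of ref. [2]. The number $N$ is odd, and $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$. The entries $a^\mu_{\pm,i}$ of the strategies are independent fair signs, written as $a^\mu_{\pm,i}=\omega_i^\mu\pm\xi_i^\mu$. At time $t$ an adaptive agent chooses $s_i(t)=\operatorname{sign}\Delta_{i,t}$, with a coin toss at zero. A *coin-tossing* agent draws a fresh fair sign $s_i(t)$ at every step. Then
$$A_t=\sum_i a^{\mu_t}_{s_i(t),i},\qquad \chi_t=-\operatorname{sign}A_t,\qquad \Delta_{i,t+1}=\Delta_{i,t}+2g(A_t)\,\xi_i^{\mu_t}.$$
The sign payoff is $g(A)=-\operatorname{sign}A$ and the linear payoff is $g(A)=-A/\sqrt N$. *Random* histories $\mu_t$ are independent and uniform. *Real* histories are the strings of the last $M$ signs $\chi$, with $P=2^M$. Initial conditions are non-random. If $x_t^\mu$ is the sum of $g(A_{t'})$ over the times $t'<t$ with $\mu_{t'}=\mu$, then
$$\Delta_{i,t}=\Delta_{i,0}+2\,\xi_i\cdot x_t .$$
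We write $\|\cdot\|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $c_0=\sqrt{2/\pi}$. The abbreviation w.h.p. means with probability tending to one as $N\to\infty$.

In the *committed game* agent 1 always plays $+$ but still keeps her score. All our results rest on the fact that her action is then hidden among those of the agents whose two strategies agree. This gives an exact substitute for the cavity argument [7]. Put
$$W^\mu=a^\mu_{+,1}+\sum_{j\ge2}\omega_j^\mu,\qquad n^\mu=1+\#\{j\ge2:\xi_j^\mu=0\},\qquad u^\mu=W^\mu/n^\mu .$$
Let $\mathcal G$ be the $\sigma$-field generated by $W$, the vectors $\xi_j$ with $j\ge2$, the coins and, when they are used, the random histories.

**Lemma 1.** *In the committed game the entire trajectory $(\mu_t,A_t,x_t,s_2(t),\dots,s_N(t))$ is $\mathcal G$-measurable. Given $\mathcal G$, the $2P$ signs $a^\mu_{+,1}$ and $a^\mu_{-,1}$ are independent, with means $u^\mu$ and $0$ respectively. Moreover $\|u\|^2\to2\alpha$ and $\max_\mu|u^\mu|\to0$ in probability.*

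*Proof.* The first claim follows by induction from $A_t=W^{\mu_t}+\sum_{j\ge2}\xi_j^{\mu_t}s_j(t)$. Given the $\xi_j$, the variable $W^\mu$ is a sum of $n^\mu$ independent fair signs, one of which is $a^\mu_{+,1}$. Exchangeability of these signs and independence over $\mu$ give the second claim. For the last, note that $\mathbb E[(u^\mu)^2\mid n^\mu]=1/n^\mu$ and $\mathbb E[(u^\mu)^4\mid n^\mu]\le3/(n^\mu)^2$, and that $n^\mu-1$ is binomial with parameters $N-1$ and $1/2$. ∎

**Theorem 1.** *Consider the committed game with any payoff function, real or random histories, and adaptive or coin-tossing opponents. Let $b$ be either $x_T$, for any time $T=T_N$, or $\lim_t x_t/t$ (taken as $0$ if the limit does not exist). If the number of non-zero entries of $b$ tends to infinity in probability, then*
$$\liminf_{N\to\infty}\ 2\operatorname{Prob}(\xi_1\cdot b>0)\ \ge\ \operatorname{erfc}\sqrt{\alpha/2}.\tag{2}$$

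*Proof.* We use the Neyman–Pearson argument. By Lemma 1, given $\mathcal G$, the entry $\xi_1^\mu$ equals $\pm1$ with probability $(1\pm u^\mu)/4$, and $0$ otherwise. Let $\mathbb E_0$ refer to the law in which these two probabilities are $1/4$ and the law of $\mathcal G$ is unchanged. The true law has density
$$\Lambda=\prod_\mu(1+u^\mu\xi_1^\mu)$$
with respect to it. Under the reference law, expanding $\ln\Lambda$ to second order and applying the central limit theorem shows that $\Lambda$ converges in distribution to $e^{\sqrt\alpha Z-\alpha/2}$, with $Z$ standard normal.

The vector $b$ is $\mathcal G$-measurable. By symmetry and the Littlewood–Offord bound [8], the event $E=\{\xi_1\cdot b>0\}$ has reference probability $1/2-o(1)$. With $z=e^{-\alpha/2}$ we have $\Lambda 1_E\ge z1_E-(z-\Lambda)_+$, and
$$\mathbb E_0(z-\Lambda)_+\to z/2-\Phi(-\sqrt\alpha).$$
Hence $\operatorname{Prob}(E)\ge\Phi(-\sqrt\alpha)-o(1)$, which is (2). ∎

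As in ref. [2], call agent $i$ *frozen* if $\Delta_{i,t}/t$ has a non-zero limit.

**Corollary.** *Suppose that, w.h.p. over the strategies, the game with all agents adaptive has a unique stationary state: $x_t/t$ converges almost surely to the same vector from every initial condition. Suppose also that $b=\lim x_t/t$ in the committed game satisfies the hypothesis of Theorem 1. Then the expected fraction of frozen agents is at least $\operatorname{erfc}\sqrt{\alpha/2}-o(1)$.*

*Proof.* If $\xi_1\cdot b>0$, then $\xi_1\cdot x_t$ is bounded below in the committed game. So for $\Delta_{1,0}$ large enough the two games coincide forever with positive probability. By uniqueness, agent 1 then freezes on $+$ from every initial condition. By symmetry, freezing on $-$ is equally likely, and all agents have the same freezing probability up to $o(1)$. ∎

For the sign payoff, $b$ has at least $P\theta^2$ non-zero entries, where $\theta^2=P^{-1}\sum_\mu\langle\chi|\mu\rangle^2$ is the squared order parameter of ref. [2], taken in the committed game. Under the uniqueness assumption, therefore, $\phi$ cannot tend to zero as a finite $\alpha_c$ is approached from the phase with $\theta>0$.

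To see when the floor is attained, we turn to the setting in which Eq. (1) was derived and remove its two approximations.

**Theorem 2.** *Let agent 1 be adaptive, with any initial score, and let all other agents toss coins. For every $\alpha>0$, the probability that she is frozen tends to $\operatorname{erfc}\sqrt{C\alpha}$, with $C$ as follows.*

| payoff | histories | $C$ |
|---|---|---|
| linear | random | $1/2$ |
| sign | random | $3/(2\pi)$ |
| sign | real | $1/\pi$ |

*In the first case (2) holds with equality for $b=\lim x_t/t$.*

Real histories perform a random walk in a random environment on the de Bruijn graph, and we need its stationary law. The second moment $1/(1-\theta^2)$ that appears below was found perturbatively in ref. [5]. Averaging a few walks over the environment and separating paths by weight are ideas used in ref. [9].

**Lemma 2.** *Let $\beta^\mu\in[-1,1]$, $\mu\in\{\pm1\}^M$, be i.i.d. and symmetric, with a law that tends to the uniform law as $M\to\infty$. Let $\Pi$ be the chain that, at $\mu$, drops the oldest sign and appends $\chi$ with probability $(1+\chi\beta^\mu)/2$. Let $\rho_k$ be its law after $k$ steps from a uniform start. Then w.h.p. $\Pi$ has a unique stationary law $\rho$, and for every $\varepsilon>0$*
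$$\lim_{k\to\infty}\limsup_{M\to\infty}\operatorname{Prob}\big(P\|\rho-\rho_k\|^2>\varepsilon\big)=0,\qquad \lim_{k\to\infty}\lim_{M\to\infty}\mathbb E\,P\|\rho_k\|^2=\tfrac32 .$$

*Proof.* Put $\theta^2=\mathbb E(\beta^\mu)^2\to1/3$ and $\kappa_k=\mathbb E(1+\theta^2)^{\min(J,k)}$, where $\operatorname{Prob}(J\ge j)=2^{-j}$. For large $M$ we have $(1+\theta^2)/2<0.7$, so $\kappa_k=(1-\theta^2)^{-1}+O(0.7^k)$.

A walk of $k$ steps is a word of length $M+k$. Call it *clean* if no subword of length $m=\lfloor M/2\rfloor$ occurs twice. After averaging over $\beta$, a walk appends fair signs until it reaches a vertex visited before. In a uniform word, two given windows of length $m$ agree with probability $2^{-m}$, even if they overlap. So for $k\le M^4$ a walk with uniform start is unclean with probability $O(M^82^{-m})$.

*(i) Two walks with independent starts.* We claim that
$$\mathbb E\,P\rho_k\cdot\rho_l=\kappa_k+O(P^{-0.49}),\qquad k\le l\le M^4,\tag{3}$$
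and that the same holds if only clean walks are counted.

The left side is $P$ times the probability that two walks $X,X'$ in the same environment end at the same vertex. Given either walk, the other one meets it or meets itself with probability $O(M^8/P)$. Hence unclean pairs contribute $O(P^{-0.49})$.

For a clean pair, the averaged probability is the uniform one times a weight $w$. This weight has one factor for each vertex that both walks leave. The factor is $1+\theta^2$ if they leave by the same edge and $1-\theta^2$ otherwise. So clean pairs contribute the mean of $w1_{\rm clean}$ over uniform pairs of words with the same last $M$ signs.

Call *match* a maximal common subword of length $M+j$, $j\ge0$, together with its positions in $X$ and $X'$. It contributes a factor at most $(1+\theta^2)^j$. The terminal match contributes exactly this factor, which we call $w_0$. Its mean is $\kappa_k$. It is independent of $X$, and also of $X'$, so restricting to clean pairs changes its mean by $O(P^{-0.49})$.

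It remains to bound the contribution, to both $w$ and $w_0$, of clean pairs with $r\ge1$ further matches. Fix a clean $X$. Two distinct matches overlap in fewer than $m$ places of $X'$, since otherwise $X$ would repeat a word of length $m$. A prescribed family of $r+1$ matches therefore fixes at least $(r+1)M+\sum j-rm$ signs of $X'$, of which $M$ were fixed already. There are $O(M^8)$ placements for each further match. The contribution is thus at most
$$\sum_{r\ge1}\big(O(M^8)\,2^{-(M-m)}\big)^r\Big(\sum_{j\ge0}0.7^j\Big)^{r+1}=O(P^{-0.49}).\tag{4}$$
This proves (3).

*(ii) Two walks with a common start.* Take two walks of $L=M^2$ steps from the same uniform start. The probability that both are clean and end together, multiplied by $P$, is the mean of $w1_{\rm clean}$ over uniform pairs with the same first and the same last $M$ signs. The case $X=X'$ contributes at most $P\,0.7^L$. Otherwise the initial and terminal matches give $w_0=(1-\theta^2)(1+\theta^2)^{j_1+j_2}$. Up to a negligible error, its mean is
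$$(1-\theta^2)\Big(\sum_{j\ge0}2^{-j-1}(1+\theta^2)^j\Big)^2=\frac1{1-\theta^2}.$$
The restriction to clean pairs is handled as before. For further matches one more overlap is possible, which multiplies the terms of (4) by $2^m$. This is harmless for $r\ge2$. For $r=1$ the extra overlap occurs only if the three matches cover $X'$. Then $\sum j\ge L-2M$, and the contribution is negligible.

Let $\nu_\mu$ be the law of the endpoint after $L$ steps from $\mu$, restricted to clean walks, and let $\bar\nu$ be its average over $\mu$. Subtracting the clean version of (3) from the estimate just obtained gives
$$\frac1P\sum_\mu\mathbb E\|\nu_\mu-\bar\nu\|_1^2\le\frac1P\sum_\mu\mathbb E\,P\|\nu_\mu-\bar\nu\|^2=O(P^{-0.49}).$$
The average missing mass is also $O(P^{-0.49})$. By Markov's inequality, the set
$$U=\{\mu:\|\Pi^L(\mu,\cdot)-\rho_L\|_1>1/4\}$$
has at most $P^{0.55}$ elements w.h.p.

*(iii) Leaving $U$ from any start.* The weight of a path is the product of its transition probabilities $p$. We first show that w.h.p. every path of $M$ steps has weight at most $M^{-4}$.

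Fix a small $\gamma>0$. If a simple path or cycle of length $\ell$ has weight above $(1-\gamma)^\ell$, then at least half of its factors exceed $1-2\gamma$. For large $M$ this has probability at most $(2\sqrt{3\gamma})^\ell$. There are at most $2^\ell$ cycles and $P2^\ell$ paths of length $\ell$. So with probability $1-O(\sqrt\gamma)-o(1)$ this happens for no simple cycle, and for no simple path of length at least $M/2$. By loop erasure, all paths of $M$ steps then have weight at most $(1-\gamma)^{M/2}$. Since $\gamma$ is arbitrary, the claim follows.

Call a block of $M$ steps *heavy* if its weight exceeds $P^{-0.6}$. From a uniform start, the averaged probability that the walk avoids itself and its first 70 blocks are all heavy is at most
$$\big(2^{0.24}\cdot2\,\mathbb E\,p^{1.4}\big)^{70M}\le0.99^{70M}\le1/P .$$
A self-intersection has probability $O(M^2/P)$. So w.h.p. there are at most $M^3$ starts from which 70 heavy blocks have probability above $1/2$ in the given environment.

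From any start, the walk is outside this exceptional set at time $M$ with probability at least $1-1/M$. A block is determined by its two endpoints, so the probability that a given block is not heavy and ends in $U$ is at most $P^{-0.05}$. Hence, from any start, the walk is outside $U$ at one of the times $2M,3M,\dots,71M$ with probability at least $1/3$.

*(iv) Mixing.* By (3), w.h.p. $\|\rho_{L+jM}-\rho_L\|_1=o(1)$ for $j\le70$. With (iii), every row of $\Pi^{L+71M}$ therefore dominates one third of a probability vector within $\ell^1$ distance $1/2$ of $\rho_L$. Any two rows thus share mass at least $1/6$. It follows that $\rho$ is unique and that $\|\rho-\rho_{M^4}\|_1\le1/P$. Finally, (3) gives $\mathbb E\,P\|\rho_{M^4}-\rho_k\|^2=O(0.7^k)+o(1)$ and $\mathbb E\,P\|\rho_k\|^2=\kappa_k+o(1)$. ∎

*Proof of Theorem 2.* W.h.p. both signs of $A$ are possible at every history, whichever strategy agent 1 uses. Let $v^\pm$ be the limit of $\Delta_{1,t}/t$ when she is committed to $\pm$. Then $v^+=2\xi_1\cdot b$, where $b^\mu=\rho^\mu\langle g|\mu\rangle$ and $\rho$ is the stationary law of the histories. If $\max_\mu|b^\mu|/\|b\|\to0$, Lemma 1 and the central limit theorem give
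$$\operatorname{Prob}(v^+>0\mid\mathcal G)=\Phi\Big(\frac{u\cdot b}{\sqrt2\,\|b\|}\Big)+o(1),\tag{5}$$
and also $v^+\ne0$ w.h.p.

For the linear payoff, $b=-W/(P\sqrt N)$. Then $\sqrt N\,u\cdot b\to-1$ and $P\|b\|^2\to1/2$, so (5) tends to $\Phi(-\sqrt\alpha)$.

For the sign payoff put $\beta^\mu=\langle\chi|\mu\rangle$. Both $W^\mu$ and the coin-tossing part of $A$ are asymptotically normal with variance $N/2$. So $\beta^\mu$ converges in law to $1-2\Phi(Z)$, which is uniform on $[-1,1]$. Also
$$\mathbb E[\beta^\mu u^\mu]=\mathbb E[\chi\,a^\mu_{+,1}]=-\frac{\mathbb E|A|}{N}=-\frac{c_0+o(1)}{\sqrt N},\tag{6}$$
where $A$ is a sum of $N$ fair signs. We claim that, in probability,
$$\sqrt N\,u\cdot b\to-c_0,\qquad P\|b\|^2\to\kappa/3,\qquad\sqrt P\max_\mu|b^\mu|\to0,\tag{7}$$
with $\kappa=1$ for random histories and $\kappa=3/2$ for real ones.

For random histories this is the law of large numbers. For real ones, Lemma 2 and $\|u\|=O(1)$ allow us to replace $P\rho^\mu$ by $r^\mu=P\rho_k^\mu$, letting $k\to\infty$ after $N$. For fixed $k$ the $r^\mu$ are bounded and have average 1. Each depends on boundedly many $\beta$'s, and each $\beta$ affects boundedly many of them. Moreover $r^\mu$ is independent of the strategy entries at $\mu$, except for the boundedly many $\mu$ on cycles of length at most $k$. Chebyshev's inequality now gives (7). So (5) tends to $\Phi(-\sqrt{3\alpha/(\pi\kappa)})$. In all three cases,
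$$\operatorname{Prob}(v^+>0)=\operatorname{Prob}(v^-<0)\to\tfrac12\operatorname{erfc}\sqrt{C\alpha}.$$

These two events are asymptotically disjoint. For random histories $v^+\le v^-$, because $g$ is non-increasing. For real histories, Lemma 1 gives $\mathbb E[(\xi_1\cdot d)^2\mid\mathcal G]\le(1+\|u\|^2)\|d\|^2$ for every $\mathcal G$-measurable $d$. So we may again replace $\rho$ by $\rho_k$ in $v^+$, and by symmetry in $v^-$. This turns $\sqrt N(v^+-v^-)$ into
$$\frac2P\sum_\mu\sqrt N\,\xi_1^\mu\big(r_+^\mu\beta_+^\mu-r_-^\mu\beta_-^\mu\big),$$
where the subscript indicates the commitment. The terms have bounded second moments, since $|\beta_+^\mu-\beta_-^\mu|=O((N-n^\mu+1)^{-1/2})$. They have the same bounded dependence as above. By (6) the expression tends to $-2c_0<0$, so $v^+<v^-$ w.h.p.

It remains to relate $v^\pm$ to the adaptive agent. A positive limit of $\Delta_{1,t}/t$ must equal $v^+$, and a negative one must equal $v^-$. So she is not frozen if $v^+<0<v^-$.

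Suppose instead that $v^+>0$ and $v^-\neq0$. Then some step (for random histories) or some cycle (for real ones) increases her score, and it is possible under both strategies. From any bounded range of scores she thus has a probability bounded away from zero of reaching a large score and never returning. Almost surely she visits each bounded range only finitely often. She therefore ends up using one strategy, and she is frozen. The case $v^-<0$ is symmetric. ∎

We now let every agent adapt.

**Theorem 3.** *Take the sign payoff, random histories and $N$ adaptive agents, with $\Delta_{1,0}=\sqrt P$ and $|\Delta_{j,0}|\le\sqrt P$ for $j\ge2$. For an integer $\tau$, let $\phi_\tau$ be the probability that agent 1 plays $+$ at all times $t\le T=\tau P$. For every $\varepsilon>0$ there are $\alpha_0,\tau_0,c_\varepsilon>0$ such that, if $\alpha\ge\alpha_0$ and $\tau_0\le\tau\le\exp(e^{c_\varepsilon\alpha})$, then for all large $N$*
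$$e^{-(\frac3{2\pi}+\varepsilon)\alpha}\le\phi_\tau\le e^{-(\frac3{2\pi}-\varepsilon)\alpha}.$$

If all initial scores are $\pm\sqrt P$, then $\phi_\tau$ is the expected fraction of agents who never switch during the run.

*Proof.* The game agrees with the committed game until agent 1 switches. It is therefore enough, in the committed game, to bound $\operatorname{Prob}(\Delta_{1,t}>0\text{ for all }t\le T)$ from below and $\operatorname{Prob}(\Delta_{1,T}\ge0)$ from above. We take $\alpha\ge1$. The constants $c$, $K$ and those in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $N\to\infty$ with the other parameters fixed.

*(i) Estimates for all configurations.* For $s\in\{\pm1\}^{N-1}$ put $\chi^\mu(s)=-\operatorname{sign}(W^\mu+\sum_{j\ge2}\xi_j^\mu s_j)$. Its average over $s$ is the variable $\beta^\mu$ used above. A bar denotes an average over $\mu$. W.h.p., for all $s,s'$ and all $i,j\ge2$,
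$$\sqrt N\;\overline{\chi(s)u}=-c_0+O(\alpha^{-1/2}),\qquad\overline{\chi(s)\beta}=\tfrac13+O(\alpha^{-1/2}),\tag{8}$$
$$\overline{\chi(s)\chi(s')}=\frac2\pi\arcsin\frac{1+s\cdot s'/N}2+O(\alpha^{-1/2}),\tag{9}$$
$$2\sqrt N\;\overline{\chi(s)\xi_j}=-c_0s_j+e_j(s)\quad\text{with}\quad\frac1N\sum_je_j(s)^2=O(1/\alpha),\tag{10}$$
$$\overline{\xi_i\xi_j}=\tfrac12\delta_{ij}+o(1).\tag{11}$$

Indeed, for fixed $s,s'$ the main terms are the limiting expectations, by the central limit theorem and the computation in (6). The variables averaged in (8) and (9) are independent over $\mu$ and have bounded sub-Gaussian norms. For $\sqrt Nu^\mu$ this holds because $|u^\mu|\le1$ and $n^\mu\ge N/4$ outside an event of probability $e^{-cN}$. The same is true of $\chi^\mu(s)\sum_jw_j\xi_j^\mu$ for any unit vector $w$. A deviation $K\alpha^{-1/2}$ thus has probability at most $2e^{-cK^2N}$ [10]. A union bound over $s$, $s'$ and a $\frac12$-net of at most $5^N$ vectors $w$ gives (8)–(10). Hoeffding's inequality gives (11).

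The martingale parts of $u\cdot x_t$ and $\beta\cdot x_t/\sqrt N$ have variances at time $T$ that stay bounded as $N\to\infty$. By (8) and Doob's inequality, w.h.p. for all $t\le T$,
$$u\cdot x_t=\frac{\big(-c_0+O(\alpha^{-1/2})\big)t}{\sqrt N}+o(\sqrt P),\qquad\frac{\beta\cdot x_t}{\sqrt N}=\frac{\big(\frac13+O(\alpha^{-1/2})\big)t}{\sqrt N}+o(\sqrt P).\tag{12}$$

In a time interval of length $\ell$, the number of pairs of equal histories has mean and variance at most $\ell^2/(2P)$. It exceeds its mean by $\ell$ with probability at most $1/(2P)$. So w.h.p., on every dyadic interval $[t',t]\subset[0,2T]$ of length $\ell\ge P^{1/4}$,
$$\|x_t-x_{t'}\|^2\le3\sigma_\ell^2,\qquad\sigma_\ell=\sqrt\ell+\ell/\sqrt P.\tag{13}$$
All these events belong to $\mathcal G$.

*(ii) Lower bound.* Fix a small $\eta>0$ and put $\lambda=\frac32(c_0+2\eta)/\sqrt N$. Given $\mathcal G$, let $\mathbb Q$ be the product law under which $a^\mu_{+,1}$ has mean $u^\mu+\lambda\beta^\mu$ and $a^\mu_{-,1}$ has mean $-\lambda\beta^\mu$. By Lemma 1, its relative entropy with respect to the true conditional law is
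$$H=(1+o(1))\lambda^2\|\beta\|^2=\tfrac34(c_0+2\eta)^2\alpha+o(1).$$
By (12), for large $\alpha$ and all $t\le T$,
$$\mathbb E_{\mathbb Q}\Delta_{1,t}=\sqrt P+(u+2\lambda\beta)\cdot x_t\ge\tfrac12\sqrt P+\eta t/\sqrt N .\tag{14}$$

The centred score $Z_t=\Delta_{1,t}-\mathbb E_{\mathbb Q}\Delta_{1,t}$ obeys Hoeffding's bound
$$\mathbb Q\big(|Z_t-Z_{t'}|>z\big)\le2\exp\Big(-\frac{z^2}{4\|x_t-x_{t'}\|^2}\Big).$$
Let $\ell$ be a power of two and $v\ge1$. Apply this bound and (13) to the $2^i$ dyadic pieces of $[0,\ell]$ at level $i$, with $z=K2^{-i/2}(v+\sqrt i)\sigma_\ell$. Stop at pieces of length about $P^{1/4}$, and use $|Z_{t+1}-Z_t|\le4$ inside them. Summing over the levels gives
$$\mathbb Q\Big(\max_{t\le\ell}|Z_t|>Kv\sigma_\ell+8P^{1/4}\Big)\le Ke^{-v^2}.$$

Write $\ell=rP$. For $\ell/2<t\le\ell$, the margin (14) allows
$$v=c\,\frac{1+\eta r\sqrt\alpha}{\sqrt r+r}.$$
Then $v^2\ge c(1/r+\eta\sqrt\alpha)$ for $r\le1$, and $v^2\ge c\eta^2\alpha$ for $r>1$. Summing over $\ell$, the event $E=\{\Delta_{1,t}>0\text{ for all }t\le T\}$ satisfies
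$$\mathbb Q(E^c)\le Ke^{-c\eta\sqrt\alpha}+K(1+\ln\tau)e^{-c\eta^2\alpha}.$$
This is at most $\eta$ when $\alpha$ is large and $\ln\tau\le e^{c\eta^2\alpha/2}$. The entropy inequality gives $\operatorname{Prob}(E\mid\mathcal G)\ge\exp[-(H+\ln2)/\mathbb Q(E)]$. Since $\frac34c_0^2=3/(2\pi)$, the lower bound follows on taking $\eta$ small.

*(iii) Decorrelation of the opponents.* For the upper bound we need to know that the opponents' choices at different times are nearly orthogonal. Put $q_j=\Delta_{j,t}/\sqrt N$. Let $F$ be a function of two variables with bounded derivatives of orders one to three, and let $i\ne j$. By (10), (11) and Taylor's formula, $N$ times the expected increment of $F(q_i,q_j)$, given the past and $s(t)$, equals
$$\mathcal LF+O\big(\|\nabla F\|_\infty(|e_i|+|e_j|)\big)+o(1),\qquad\mathcal L=\nabla^2-c_0(s_i\partial_1+s_j\partial_2).\tag{15}$$

We construct $F$ with $\mathcal LF\approx\pm s_is_j$. Let $T_y$ and $T'_y$ be the hitting times of zero for two independent diffusions with generator $\partial^2-c_0\partial$, started at $y\ge0$. Set
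$$V_0(p,q)=\operatorname{sign}(pq)\;\mathbb E\min(T_{|p|},T'_{|q|}).$$
Since $T_y$ increases with $y$ and has mean $y/c_0$, the function $V_0$ is Lipschitz. In each open quadrant it solves the exit-time equation $\mathcal LV_0=-\operatorname{sign}(pq)$. It is odd in each variable, so its distributional Laplacian has no part on the axes and is a bounded function.

Let $V$ be the convolution of $V_0$ with a smooth radial kernel of radius $\delta<1$. Then $|\nabla V|$ and $|\nabla^2V|$ are $O(1)$, and $\mathcal LV=-s_is_j$ at distance more than $\delta$ from the axes. To handle the strips around the axes, take a smooth even $f$ with $f(0)=0$ and $1_{[-\delta,\delta]}\le f''\le1_{[-2\delta,2\delta]}$. It satisfies $\mathcal Lf\ge1_{[-\delta,\delta]}-2c_0\delta$. Take also $h(p)=\sqrt{\delta^{-2}+p^2}$, which satisfies $\mathcal Lh\le\delta$. For suitable absolute constants $K_1$ and $K_2$, the functions
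$$F_\pm=\mp V+K_1[f(p)+f(q)]-K_2[h(p)+h(q)]$$
obey $F_\pm\le0$, $|\nabla F_\pm|=O(1)$ and $\mathcal LF_\pm\ge\pm s_is_j-O(\delta)$ everywhere.

Take $\alpha\ge\delta^{-2}$ and average (15) over $t<T$. The final value of $F_\pm$ is non-positive, and its initial value contributes $(N/T)\,O(\delta^{-1}+\sqrt\alpha)=O(\delta)$. So $m_{ij}=T^{-1}\sum_{t<T}s_i(t)s_j(t)$ satisfies
$$|m_{ij}|\le O(\delta)+\frac KT\sum_{t<T}\big(|e_i|+|e_j|\big)+R_{ij}+o(1).$$
Here $R_{ij}$ is $N/T$ times the sum of the absolute values of two martingales with increments $O(N^{-1/2})$. By Azuma's inequality $R_{ij}$ has sub-Gaussian norm $O((\tau\alpha)^{-1/2})$, and hence so has its average over pairs. Using (10), we conclude that outside an event of probability $2e^{-c\delta^2\tau\alpha}+o(1)$,
$$\frac1{T^2}\sum_{t,t'<T}\Big(\frac{s(t)\cdot s(t')}N\Big)^2=\frac1{N^2}\sum_{i,j}m_{ij}^2=O(\delta).\tag{16}$$

*(iv) Upper bound.* Put $y=T^{-1}\sum_{t<T}\chi(s(t))\in[-1,1]^P$. Since $\frac2\pi\arcsin\frac{1+z}2\le\frac13+|z|$, Eqs. (9) and (16) give $\|y\|^2\le P(\frac13+O(\sqrt\delta))$.

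Let $d=x_T-\tau y$. For each $w\in\{\pm1\}^P$, the product $w\cdot d$ is a sum of $T$ martingale increments bounded by 2. Azuma's inequality and a union bound give $\|d\|_1\le3P\sqrt\tau$ w.h.p. If $k^\mu$ counts the visits to $\mu$, the pair count used for (13) gives $\sum_\mu(k^\mu-\tau)^2\le2T$ w.h.p. From $|d^\mu|\le2\tau+|k^\mu-\tau|$ we get $\|d\|^2\le4\tau\|d\|_1+2T$. Therefore
$$\|x_T\|^2\le\tau^2P\Big(\tfrac13+O(\sqrt\delta+\tau^{-1/4})\Big).$$

By Lemma 1 and (12), the mean of $\Delta_{1,T}$ given $\mathcal G$ is $-(c_0+O(\delta))T/\sqrt N$. Hoeffding's inequality now yields
$$\phi_\tau\le\exp\Big[-\Big(\tfrac34c_0^2-O(\sqrt\delta+\tau^{-1/4})\Big)\alpha\Big]+2e^{-c\delta^2\tau\alpha}+o(1).$$
Choosing first $\delta$ small, and then $\tau_0$ and $\alpha_0$ large, completes the proof. ∎

Theorem 2 suggests why the simulations of ref. [2] disagreed with Eq. (1). Keeping the sign payoff lowers the rate from $0.5$ to $0.477$, and keeping real histories lowers it to $0.318$. Between $\alpha=5$ and $\alpha=10$, the mean slope of $-\ln\operatorname{erfc}\sqrt{\alpha/\pi}$ is $0.37$, against $0.56$ for Eq. (1). This is only a consistency check, since ref. [2] does not state its fitting range and all its agents adapt. We expect $1/\pi$ to be the rate in the fully interacting game with real histories, but we have not proved it. Nor have we proved the uniqueness assumed in the Corollary, or an analogue of Theorem 3 for the stationary frozen fraction from zero initial scores.

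To conclude, the estimate of Challet and Marsili is a sharp lower bound in the sense of Theorem 1. While many histories carry a net payoff, no payoff function makes a strategy in use less likely to outscore its alternative. Against coin-tossing opponents, the linear payoff with random histories attains the bound. In the settings of Theorems 2 and 3, the original sign payoff exceeds it by a factor exponential in $\alpha$.

---

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] D. Challet and M. Marsili, Phys. Rev. E **60**, R6271 (1999); cond-mat/9904071.

[3] D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. **84**, 1824 (2000); cond-mat/9904392.

[4] J. A. F. Heimel and A. C. C. Coolen, Phys. Rev. E **63**, 056121 (2001); cond-mat/0012045.

[5] D. Challet and M. Marsili, Phys. Rev. E **62**, 1862 (2000); cond-mat/0004196.

[6] A. C. C. Coolen, J. Phys. A **38**, 2311 (2005); cond-mat/0410335.

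[7] M. Mézard, G. Parisi and M. A. Virasoro, *Spin Glass Theory and Beyond* (World Scientific, 1987).

[8] P. Erdős, Bull. Amer. Math. Soc. **51**, 898 (1945). A sum of $k$ non-zero real numbers with independent fair signs takes any given value with probability $O(k^{-1/2})$.

[9] C. Bordenave, P. Caputo and J. Salez, Probab. Theory Relat. Fields **173**, 261 (2019). That paper treats sparse chains on random graphs, and we use none of its results.

[10] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Theorem 2.6.2. The average of $P$ independent centred variables with sub-Gaussian norm at most 1 exceeds $z$ in absolute value with probability at most $2e^{-cPz^2}$.
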